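# Randomized Gossip Kalman Filtering: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gossip based distributed Kalman filter of Qin, Wang, Shi and Kang (arXiv:1810.02531). Their main theorem states that, under local observability and controllability, the expected error covariance converges exponentially to a unique fixed point. That statement cannot be proved at full strength, because it is false. On every connected undirected graph that is not complete, we construct a two-dimensional system that meets all the hypotheses and whose error diverges, even under exact consensus. We then give a short proof of a corrected theorem. For the original algorithm, it yields the full conclusion when the local filters are nonexpansive in a common quadratic norm, a weaker condition than the one the original proof tacitly uses. If the gossip average is weighted by the inverse steady-state local covariances, it yields the full conclusion under the original hypotheses alone. A three-sensor example illustrates both results.

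## I. Introduction

In a wireless sensor network, many nodes observe one dynamical system and each communicates only with its neighbors. A common design lets every node run a Kalman filter and then average its estimate with nearby estimates. The basic question is whether the averaging preserves the stability of the individual filters.

Olfati-Saber [2] and Cattivelli and Sayed [3] developed such filters with deterministic communication. Del Favero and Zampieri [5] gave a mean-square analysis of an estimator that uses the randomized gossip of Boyd *et al.* [4]. Kar and Moura [6] studied nodes that swap estimates and covariances. Battilotti *et al.* [7] proved mean-square boundedness under link failures, using gains from the centralized Riccati equation and sufficiently many consensus steps. For adaptive networks, Tu and Sayed [8] showed that a consensus strategy can destabilize individually stable nodes.

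Qin *et al.* [1] combine neighborhood Kalman filters with equal-weight gossip. Their main result [1, Theorem 3.1] asserts exponential convergence of the expected error covariance, with no condition relating the filters at different nodes. Our aim was a simpler proof of that result. **We do not prove it as stated, since it is false.** All our comments concern the arXiv text of October 2018; we have not compared the later journal version. The contributions are the following.

1. We disprove the statement on every connected undirected graph that is not complete. One system works for all numbers of gossip rounds, including exact consensus (Theorem 1).
2. We prove a corrected statement by a short projection argument (Theorem 2). It covers the original algorithm under a common-norm condition, and an information-weighted algorithm under no additional condition. It uses no lemma of [1].
3. For the weighted algorithm with exact consensus, we show that the total steady-state mean-square error is at most that of the noncooperative filters (Theorem 3).

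The ingredients of Theorem 2 are known. Inverse-covariance weighting is the fusion rule behind covariance intersection [9], which was used for distributed filtering in [10], [11]. Here only the estimates are fused, and the local Riccati recursions are left unchanged. Loizou and Richtárik [12] treat weighted gossip as a projection method. The equality-of-norms argument is classical for products of projections and paracontractions [13], [14].

Section II sets up the filter and states the claim of [1]. Section III presents the results, Section IV gives an example, and Section V concludes. The theorems are proved in the appendices.

**Notations:** $X'$, $\mathrm{Tr}\,X$ and $\rho(X)$ are the transpose, trace and spectral radius of $X$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Between symmetric matrices, $\ge$ is the positive semidefinite order. Between vectors, $\succeq$ is the entrywise order. The all-ones vector is $\mathbf 1$, and $\otimes$ is the Kronecker product.

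## II. Preliminaries and Problem Formulation

### A. System Model

The state $x(k)\in\mathbb R^m$ and the measurements satisfy
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i=1,\dots,n.$$
The vectors $x(0)$, $w(k)$, $v_i(k)$ are mutually independent, zero-mean and Gaussian, with covariances $\Pi_0$, $Q$ and $R_i>0$. As in [1], we assume throughout that every $(A,C_i)$ is observable and that $(A,\sqrt Q)$ is controllable.

The sensors form a connected undirected graph $G$. The set $\mathcal N_i$ consists of node $i$ and its neighbors.

### B. Estimation Algorithm

Put $S_i=\sum_{l\in\mathcal N_i}C_l'R_l^{-1}C_l$. Starting from $P^i_{0|-1}=\Pi_0$ and $\hat x^i_{-1}=0$, node $i$ computes
$$B^i_k=(I+P^i_{k|k-1}S_i)^{-1},\qquad P^i_k=B^i_kP^i_{k|k-1},\qquad P^i_{k+1|k}=AP^i_kA'+Q, \tag{1}$$
and the intermediate estimate
$$\varphi^i_k=B^i_kA\hat x^i_{k-1}+P^i_k\sum_{l\in\mathcal N_i}C_l'R_l^{-1}y_l(k).$$
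Since $B^i_k=I-P^i_kS_i$, this is the local update of [1, Algorithm 2]. We use one textbook fact about a single Kalman filter.

**Lemma 1** ([15, Ch. 4], [16, Ch. 14 and App. E]). *Under the observability and controllability assumptions above, $P^i_{k|k-1}$, $P^i_k$ and $B^i_k$ converge exponentially to limits $P_i^->0$, $P_i>0$ and $B_i$ that do not depend on $\Pi_0\ge0$. The matrix $F_i=B_iA$ satisfies $\rho(F_i)<1$.*

In particular, Assumption 2 of [1], the convergence of the local covariances, always holds. Moreover $B_iP_i^-B_i'=P_i(I-S_iP_i)$ and $P_i^-=AP_iA'+Q$, so
$$P_i-F_iP_iF_i'=B_iQB_i'+P_iS_iP_i\ \ge\ 0. \tag{2}$$

### C. Randomized Gossip Algorithm

The estimates $\hat x^i_k$ are obtained from the $\varphi^i_k$ by $K\ge1$ gossip rounds. Each round draws a pair $\{i,j\}$ with $j\in\mathcal N_i$ from a fixed distribution, independently of everything else. Edges drawn with positive probability are called *active*, and we assume that they connect the network.

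Fix positive definite $m\times m$ matrices $H_1,\dots,H_n$. The two selected nodes replace their current values $z_i,z_j$ by
$$(H_i^{-1}+H_j^{-1})^{-1}(H_i^{-1}z_i+H_j^{-1}z_j). \tag{3}$$
Two choices matter.

- *Equal weights:* $H_1=\dots=H_n$. Whatever the common value, (3) equals $(z_i+z_j)/2$. This is the algorithm of [1].
- *Information weights:* $H_i=P_i$. Node $i$ can compute this matrix in advance from $A$, $Q$ and $S_i$.

Assumption 1 of [1] asks that consensus be reachable between measurements. To cover its strictest reading we also allow $K=\infty$, which means that every $z_i$ is replaced by $(\sum_lH_l^{-1})^{-1}\sum_lH_l^{-1}z_l$.

**Lemma 2.** *For the inner product $\sum_ly_l'H_l^{-1}z_l$ on $\mathbb R^{nm}$, the step (3) is the orthogonal projection onto $\{z:z_i=z_j\}$. The step $K=\infty$ is the orthogonal projection onto $\{z:z_1=\dots=z_n\}$.*

*Proof.* For a set $J$ of nodes, $\sum_{l\in J}(z_l-\xi)'H_l^{-1}(z_l-\xi)$ is minimized at $\xi=(\sum_{l\in J}H_l^{-1})^{-1}\sum_{l\in J}H_l^{-1}z_l$. ∎

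### D. Problems of Interest

Let $\mathcal W_k$ be the $nm\times nm$ matrix of the whole gossip phase at time $k$. These matrices are independent copies of one random matrix $\mathcal W$, and they fix $\mathbf 1\otimes x(k)$. Hence the vector $\tilde x_k$ that stacks the errors $x(k)-\hat x^i_k$ satisfies, for $k\ge1$,
$$\tilde x_k=\mathcal W_k\big[\mathcal A_k\tilde x_{k-1}+\mathcal B_k(\mathbf 1\otimes w(k-1))-\mathcal D_kv(k)\big].$$
Here $\mathcal A_k=\mathrm{diag}(B^i_kA)$, $\mathcal B_k=\mathrm{diag}(B^i_k)$, and $v(k)$ stacks the $v_i(k)$. The $(i,l)$ block of $\mathcal D_k$ is $P^i_kC_l'R_l^{-1}$ if $l\in\mathcal N_i$ and zero otherwise.

Put $R=\mathrm{diag}(R_i)$ and $\mathcal U_k=\mathcal B_k(\mathbf 1\mathbf 1'\otimes Q)\mathcal B_k'+\mathcal D_kR\mathcal D_k'$. By independence, the expected error covariance $X_k=E[\tilde x_k\tilde x_k']$ satisfies
$$X_k=T_k(X_{k-1}),\qquad T_k(X)=E\big[\mathcal W(\mathcal A_kX\mathcal A_k'+\mathcal U_k)\mathcal W'\big]. \tag{4}$$
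By Lemma 1, $\mathcal A_k$ and $\mathcal U_k$ converge exponentially to limits $\mathcal A=\mathrm{diag}(F_i)$ and $\mathcal U$. The limiting map is
$$T(X)=E\big[\mathcal W(\mathcal AX\mathcal A'+\mathcal U)\mathcal W'\big]. \tag{5}$$
In [1], the covariance recursion is identified with the iteration of $T$, and the following is asserted.

**Claim** ([1, Theorem 3.1]). *With equal weights and any $X_0\ge0$, the iterates $T^k(X_0)$ converge exponentially to a unique fixed point of $T$.*

The formula printed in [1] for $\lim\mathcal B_k$ has an extra factor $I\otimes Q$. This does not affect our counterexample, in which $Q=I$. We treat both (4) and (5), and answer two questions.

1. On which graphs is the Claim true?
2. What hypothesis, or what change to the algorithm, makes its conclusion true on every graph?

## III. Convergence and Performance of the Gossip Filter

### A. Divergence under Equal Weights

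**Theorem 1.** *Suppose that $G$ is not complete, fix a gossip distribution as in Section II-C, and use equal weights. There is a system with $m=2$ and $Q=\Pi_0=I$, satisfying the assumptions of Section II-A, with the following property. For every $K\in\{1,2,\dots,\infty\}$ there is $\delta>0$ such that*
$$\mathrm{Tr}\,X_k\ge\delta\,4^k\quad\text{and}\quad\mathrm{Tr}\,T^k(X)\ge\delta\,4^k\qquad\text{for all }k\ge1\text{ and }X\ge0.$$
*In particular, $T$ has no positive semidefinite fixed point, and the Claim is false.*

*Proof.* See Appendix A. ∎

**Remark 1.** The proof in [1, Appendix A] infers from the convergence of the local filters that $X\mapsto\mathcal AX\mathcal A'+\mathcal U$ is a contraction in the Frobenius norm. The Lipschitz constant of this map is $\|\mathcal A\|^2$. The step therefore needs $\|F_i\|<1$ for all $i$, whereas Lemma 1 gives only $\rho(F_i)<1$. That proof also replaces $\mathcal W$ by $E[\mathcal W]$ in (5). Our Appendix A applies unchanged to the map obtained in this way.

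### B. Convergence Analysis

**Theorem 2.** *In the setting of Section II, suppose that the weights satisfy*
$$F_iH_iF_i'\le H_i,\qquad i=1,\dots,n. \tag{6}$$
*Then, for every $K\in\{1,2,\dots,\infty\}$, the map $T$ has a unique fixed point $\bar X$ in $\mathbb R^{nm\times nm}$, and $T^k(X)\to\bar X$ exponentially for every $X$. The covariance $X_k$ in (4) also converges exponentially to $\bar X$.*

*Proof.* See Appendix B. ∎

**Corollary 1** (original algorithm). *With equal weights, the conclusions of Theorem 2 hold if some $H>0$ satisfies $F_iHF_i'\le H$ for all $i$. This is so if $\|F_i\|\le1$ for all $i$, or if $m=1$, or if $S_1=\dots=S_n$. Consequently, the Claim holds for all systems on $G$ if and only if $G$ is complete.*

*Proof.* Taking every $H_i=H$ leaves the algorithm unchanged. If all $\|F_i\|\le1$, take $H=I$; by Lemma 1 this includes $m=1$. If the $S_i$ coincide, so do the $P_i$ and the $F_i$, and (2) allows $H=P_1$. The $S_i$ coincide on a complete graph, and Theorem 1 covers all other graphs. ∎

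**Corollary 2** (original hypotheses). *With information weights, the conclusions of Theorem 2 hold for every system, graph and gossip distribution of Section II.*

*Proof.* For $H_i=P_i$, condition (6) follows from (2). ∎

**Remark 2.** By Remark 1, Corollary 1 contains every case in which the contraction step of [1] is valid. We do not claim that its condition is necessary for an individual system.

### C. Performance Analysis

Let $\mathcal P=\mathrm{diag}(P_i)$. Without gossip, the total steady-state mean-square error is $\mathrm{Tr}\,\mathcal P$. The comparison with the noncooperative filters in [1, Theorem 3.2] assumes that $\mathcal A$ is orthogonal. Since $\rho(\mathcal A)<1$, this never happens, and that theorem holds vacuously. Theorem 1 shows that its conclusion fails if the assumption is dropped. Information weights give the following substitute.

**Theorem 3.** *With information weights, $\bar X\le n\mathcal P$ for every $K$. If $K=\infty$, then also $\mathrm{Tr}\,\bar X\le\mathrm{Tr}\,\mathcal P$.*

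*Proof.* See Appendix C. ∎

## IV. Numerical Example

Consider the path $1-2-3$. A uniformly chosen node contacts a uniformly chosen neighbor, so each edge is drawn with probability $1/2$. With equal weights, the mean matrix of one round is
$$\bar W=\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix},\qquad\text{and}\qquad[\bar W^K]_{12}=\frac{1-4^{-K}}3\ge\frac14 .$$
The construction of Appendix A, with $(i,j,\ell)=(1,2,3)$ and $c=1/4$, gives
$$A=\begin{pmatrix}0&16\\16&0\end{pmatrix},\qquad Q=\Pi_0=I,$$
$$C_1=C_2=(1\ \ 0),\quad R_1=R_2=771,\qquad C_3=(0\ \ 1),\quad R_3=1 .$$

Each $F_i$ is nonnegative with zero diagonal, and the bounds of Appendix A give
$$[F_1]_{21}=16,\qquad[F_2]_{12}\ge8,\qquad[F_3]_{12}\ge8 .$$
Each local filter is stable because its other off-diagonal entry is very small.

Averaging brings the large entries together. Under exact consensus the common error is propagated by $(F_1+F_2+F_3)/3$. Both off-diagonal entries of this matrix are at least $16/3$, and so is its spectral radius. By Theorem 1 the error also diverges for every finite $K$. With information weights, Corollary 2 shows that the error covariance of the same network converges for every $K$.

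## V. Conclusions

Stability of the local Kalman filters does not imply stability of their equal-weight gossip average. The convergence theorem of [1] holds for all admissible systems only on complete graphs. Its conclusion is recovered when the gossip steps are orthogonal projections for a norm that the local filters do not expand. For equal weights this is an additional hypothesis, while for information weights it follows from the Riccati equation.

## Appendix A: Proof of Theorem 1

*The system.* Let $\bar W$ be the mean of the $n\times n$ averaging matrix of one round. It is symmetric, stochastic and irreducible, with positive diagonal. Thus $\bar W^K\to\bar W^\infty:=\mathbf 1\mathbf 1'/n$. For every $K\le\infty$ we have $\bar{\mathcal W}:=E[\mathcal W]=\bar W^K\otimes I$.

Since $G$ is not complete, some $\mathcal N_\ell$ omits a node. Some active edge leaves $\mathcal N_\ell$. As $G$ is undirected, we can write this edge as $\{i,j\}$ with $\ell\notin\mathcal N_i$ and $\ell\in\mathcal N_j$. The numbers $[\bar W^K]_{ij}$ are positive for all $K\ge1$ and tend to $1/n$, so their infimum $c$ is positive. Set $a=4/c$, $Q=\Pi_0=I$, and
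$$A=\begin{pmatrix}0&a\\a&0\end{pmatrix},\qquad C_\ell=(0\ \ 1),\quad R_\ell=1,\qquad C_l=(1\ \ 0),\quad R_l=n(a^2+1)\quad(l\ne\ell).$$
Every pair $(A,C_l)$, including $l=\ell$, is observable, and $(A,\sqrt Q)$ is controllable.

*An expanding vector.* All $S_l$ are diagonal. By (1), all local covariances and all $B^l_k$ are diagonal with positive diagonal entries. Hence $M_k=\bar{\mathcal W}\mathcal A_k$ is entrywise nonnegative. Let $k\ge1$.

- At node $i$ we have $[S_i]_{22}=0$, so $[B^i_k]_{22}=1$.
- At node $j$ we have $[S_j]_{22}=1$. Thus $[P^j_{k-1}]_{22}\le1$ and $[P^j_{k|k-1}]_{11}\le a^2+1$. Since $[S_j]_{11}\le1/(a^2+1)$, it follows that $[B^j_k]_{11}\ge1/2$.

In terms of the standard basis $e_1,e_2$ of $\mathbb R^2$,
$$B^i_kAe_1=ae_2,\qquad B^j_kAe_2\succeq\tfrac a2e_1 .$$
Let $u\in\mathbb R^{2n}$ have $e_1$ in block $i$, $e_2$ in block $j$, and zeros elsewhere. Block $i$ of $M_ku$ is entrywise at least $\frac{ca}2e_1$, and block $j$ is at least $ca\,e_2$. Since $ca=4$,
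$$M_ku\succeq2u. \tag{7}$$

*Growth of the covariance.* For $Y\ge0$,
$$E[\mathcal WY\mathcal W']-\bar{\mathcal W}Y\bar{\mathcal W}'=E[(\mathcal W-\bar{\mathcal W})Y(\mathcal W-\bar{\mathcal W})']\ge0 .$$
Therefore (4) gives, for any $X_0\ge0$,
$$X_k\ge M_kX_{k-1}M_k'+\bar{\mathcal W}\mathcal U_k\bar{\mathcal W}'. \tag{8}$$
Because $Q=I\ge\frac12\mathbf 1_2\mathbf 1_2'$, we obtain $X_1\ge g_1g_1'$ with $g_1=\bar{\mathcal W}\mathcal B_1\mathbf 1_{2n}/\sqrt2$. All entries of $g_1$ are positive, so $g_1\succeq\varepsilon u$ for some $\varepsilon>0$.

For $k\ge2$ put $g_k=M_kg_{k-1}$. By induction, (8) gives $X_k\ge g_kg_k'$, while (7) and the nonnegativity of $M_k$ give $g_k\succeq2^{k-1}\varepsilon u$. Hence
$$\mathrm{Tr}\,X_k\ge\|g_k\|^2\ge\tfrac12\varepsilon^24^k .$$

The limits $B_l=(I+P_l^-S_l)^{-1}$ are also diagonal with positive diagonal entries, and they obey the same bounds. The same argument therefore applies to $T^k(X)$ for every $X\ge0$. A positive semidefinite fixed point would have a bounded orbit, so there is none. ∎

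## Appendix B: Proof of Theorem 2

Change coordinates by $z_i\mapsto H_i^{-1/2}z_i$, keeping the same notation. By (6), $\|\mathcal A\|\le1$. By Lemma 2, each $\mathcal W_k$ is a finite product of orthogonal projections. Since $\rho(\mathcal A)<1$, we can fix $r$ with $\|\mathcal A^r\|<1$. Put
$$\Phi=\mathcal W_r\mathcal A\cdots\mathcal W_1\mathcal A .$$

Suppose that $\|\Phi z\|=\|z\|$. No factor can lengthen a vector, so no factor shortens the vector it receives. An orthogonal projection fixes every vector that it does not shorten. Hence $\Phi z=\mathcal A^rz$, which forces $z=0$. Thus $\|\Phi\|<1$ for each of the finitely many values of $\Phi$, and $\gamma=E\|\Phi\|^2<1$.

Let $L(X)=E[\mathcal W\mathcal AX\mathcal A'\mathcal W']$ be the linear part of $T$. By independence, $L^r(X)=E[\Phi X\Phi']$. So $\|L^r(X)\|\le\gamma\|X\|$, and $\rho(L)<1$. Consequently $T$ has the unique fixed point $\bar X=(\mathrm{id}-L)^{-1}T(0)$, and
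$$T^k(X)-\bar X=L^k(X-\bar X)\to0$$
exponentially. This proves the assertions about $T$.

For the time-varying recursion (4), let $L_k$ be the linear part of $T_k$. Then
$$X_k-\bar X=L_k(X_{k-1}-\bar X)+\big(T_k(\bar X)-T(\bar X)\big).$$
Since $\rho(L)<1$, there is a norm $|\cdot|$ on matrices for which $L$ is a strict contraction. By Lemma 1, $L_k\to L$ and the last term decays exponentially. So there are $\theta\in(0,1)$ and $b>0$ such that
$$|X_k-\bar X|\le\theta\,|X_{k-1}-\bar X|+b\,\theta^k$$
for all large $k$. This gives $|X_k-\bar X|=O(k\theta^k)$. ∎

## Appendix C: Proof of Theorem 3

By the Cauchy–Schwarz inequality, a positive semidefinite matrix with $n$ diagonal blocks is at most $n$ times its block diagonal part. By (2), the diagonal blocks of $\mathcal U$ are $P_i-F_iP_iF_i'$. Hence $\mathcal U\le n(\mathcal P-\mathcal A\mathcal P\mathcal A')$.

Lemma 2 gives $\|\mathcal P^{-1/2}\mathcal W\mathcal P^{1/2}\|\le1$, that is, $\mathcal W\mathcal P\mathcal W'\le\mathcal P$. Therefore
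$$T(n\mathcal P)\le nE[\mathcal W\mathcal P\mathcal W']\le n\mathcal P .$$
The map $T$ preserves the semidefinite order, so $T^k(n\mathcal P)$ is nonincreasing. Its limit is $\bar X$ by Corollary 2. Thus $\bar X\le nE[\mathcal W\mathcal P\mathcal W']\le n\mathcal P$.

If $K=\infty$, then $\mathcal W\mathcal P\mathcal W'=\mathbf 1\mathbf 1'\otimes Z$ with $Z=(\sum_iP_i^{-1})^{-1}$. Multiplying $\mathbf 1\mathbf 1'\otimes Z\le\mathcal P$ by $\mathbf 1'\otimes I$ on the left and by $\mathbf 1\otimes I$ on the right gives $n^2Z\le\sum_iP_i$. Hence $\mathrm{Tr}\,\bar X\le n^2\,\mathrm{Tr}\,Z\le\mathrm{Tr}\,\mathcal P$. ∎
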